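\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hx}{\widehat{x}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\title{The size of convex programs that recover\\ hidden nearest neighbor graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by a question of Ding, Wu, Xu and Yang on linear programming relaxations, we ask how large a convex program must be to recover a $2k$-nearest neighbor graph hidden in a randomly weighted complete graph on $n$ vertices. The programs we consider maximize the observed weight over a data-independent convex subset of the fractional $2k$-factor polytope and return the maximizer. Let the weights be $\calN(\mu_n,1)$ on the hidden graph and $\calN(0,1)$ elsewhere, with $k=n^{o(1)}$ and $\liminf k\mu_n^2/(2\log n)>1$. We show that the smallest linear program and the smallest semidefinite program achieving almost exact recovery both have size
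\[
n^{\Theta(1+\log n/\mu_n^2)}.
\]
In particular, size $n^{\Theta(k)}$ is needed when $k\mu_n^2=\Theta(\log n)$, and a program of polynomial size can improve on the signal required by entrywise thresholding by at most a constant factor. The lower bound rests on no complexity assumption. It follows from a comparison of planted and unplanted optimal values, which holds for general weight distributions with small R\'enyi divergence of order two and is proved by planting the hidden graph one short block at a time.
\end{abstract}

\section{Introduction}

Ring lattices describe networks in which each vertex interacts mostly with its neighbors in an unknown ordering. They underlie the small-world graph of Watts and Strogatz \cite{WS} and models of genome scaffolding \cite{BDTWX,DWXY}. Given a bijection $\sigma:\mathbb{Z}_n\to[n]$, the corresponding \emph{$2k$-nearest neighbor (NN) graph} has the $nk$ edges $\{\sigma(i),\sigma(i+s)\}$ with $i\in\mathbb{Z}_n$ and $1\le s\le k$. Write $E=\binom{[n]}2$ and let $\calX\subset\{0,1\}^E$ be the set of adjacency vectors of these graphs. Ding, Wu, Xu and Yang introduced the following problem.

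\begin{definition}[Hidden $2k$-NN graph \cite{DWXY}]\label{def:model}
For an unknown $x^*\in\calX$, one observes independent weights $(w_e)_{e\in E}$ with $w_e\sim P_n$ if $x^*_e=1$ and $w_e\sim Q_n$ if $x^*_e=0$. An estimator $\hx(w)\in[0,1]^E$ achieves \emph{almost exact recovery} if $\sup_{x^*}\E\|\hx-x^*\|_1=o(nk)$. The \emph{Gaussian model} is the case $P_n=\calN(\mu_n,1)$, $Q_n=\calN(0,1)$ with $\mu_n>0$.
\end{definition}

For $k=o(\log n/\log\log n)$, they proved that the sharp threshold for almost exact recovery in the Gaussian model is
\begin{equation}\label{eq:IT}
\liminf_{n\to\infty}\frac{k\mu_n^2}{2\log n}>1.
\end{equation}
It is attained by the maximum likelihood estimator, which maximizes $\ip wx$ over $\calX$. Thresholding the weights one at a time works under $\liminf\mu_n^2/(2\log n)>1$, which is $k$ times more demanding. They also examined the linear program (LP) over the fractional $2k$-factor polytope
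\[
\calF=\Big\{x\in[0,1]^E:\ \sum_{e\ni a}x_e=2k\text{ for every }a\in[n]\Big\}.
\]
For $k=1$ this LP attains the exact recovery threshold \cite{BDTWX}. Section 4.1 of \cite{DWXY} leaves open whether it achieves almost exact recovery with a weaker signal. If it does not, one may add valid inequalities, auxiliary variables or semidefinite constraints. So we ask: \emph{how large must a convex program be in order to profit from the factor $k$ in \eqref{eq:IT}?} We measure size as in the theory of extended formulations \cite{Yan,GPT,FMPTW}.

\begin{definition}[Convex programs and their size]\label{def:size}
A nonempty compact convex set $K\subseteq\calF$ is called \emph{admissible}. It may depend on $n,k,P_n,Q_n$ but not on $w$. Put
\[
h_K(w)=\max_{x\in K}\ip wx ,
\]
and let the estimator $\hx_K(w)$ be a maximizer. The \emph{SDP size} of $K$ is the least $N$ such that $K$ is a linear image of an affine section of the cone of $N\times N$ positive semidefinite (PSD) matrices. The \emph{LP size} is defined in the same way with diagonal matrices, and is at least the SDP size. We call $K$ a \emph{relaxation} if $K\supseteq\calX$.
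\end{definition}

Any LP or semidefinite program (SDP) that relaxes maximum likelihood becomes admissible once the constraints of $\calF$ are added, which raises its size by at most $n^2$. Our results for the Gaussian model are as follows, with $\delta=10^{-4}$.
\begin{itemize}
\item \emph{Lower bound} ($k\le n^{\delta}$). If $1\le r\le n^\delta$ is an integer and $4r\mu_n^2\le\delta\log n$, then every admissible set of SDP size at most $n^r$ fails. For uniform $x^*$, its maximizer puts on average at most an $n^{-\delta}$ fraction of its mass on the hidden graph (Theorem~\ref{thm:lower}).
\item \emph{Upper bound} ($k=n^{o(1)}$). Under \eqref{eq:IT}, an explicit relaxation of LP size $n^{O(1+\log n/\mu_n^2)}$ achieves almost exact recovery. The implied constant depends only on the margin in \eqref{eq:IT} (Theorem~\ref{thm:upper}).
\end{itemize}
Thus, for $k=n^{o(1)}$ and under \eqref{eq:IT}, the optimal size is $n^{\Theta(1+\log n/\mu_n^2)}$ for LPs and SDPs alike (Corollary~\ref{cor:main}). Gaining a factor $r$ over thresholding costs size $n^{\Theta(r)}$, and programs of polynomial size come within a constant factor of \eqref{eq:IT} if and only if $k$ is bounded. The LP over $\calF$ itself needs $\mu_n^2=\Omega(\log n)$ for every $k\le n^\delta$, which answers the question above up to a constant factor.

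Among related works, Hou and Liu \cite{HL} extended the statistical threshold of \cite{DWXY} to a broad class of sparse hidden graphs. Cai, Liang and Rakhlin \cite{CLR} analyzed efficient procedures for small-world graphs. Mao, Wein and Zhang \cite{MWZ} proved lower bounds against low-degree polynomials for detecting and recovering a planted dense cycle, a closely related model, and Choi, Patil and Rinaldo \cite{CPR} studied computational thresholds for testing for a thick cycle in Gaussian noise. We know of no earlier size lower bound for general LPs or SDPs in this recovery problem.

Our lower bound draws on the method of Lee, Raghavendra and Steurer \cite{LRS}, which extends \cite{CLRS}. They approximate a PSD matrix function of high entropy by squares of low degree, and then reduce the degree by a random restriction. Exponential SDP lower bounds have recently been obtained for the matching polytope \cite{OAI} and for worst-case constraint satisfaction \cite{KL}; see also \cite{BI}. The lifting theorem of Kothari and Lin \cite{KL} uses a noise operator, as we do. Our Lemma~\ref{lem:smooth} belongs to this circle of ideas; we prove it in full but claim no priority for it. For random instances, Brown-Cohen and Raghavendra \cite{BR} derived LP size lower bounds for refutation from the truncated likelihood ratio (``pseudo-calibration'') of \cite{BHK}, and we use such a truncation as well.

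Three features of the present problem shape the proof. First, under \eqref{eq:IT} the sum of all weights already distinguishes the planted model from pure noise, so the truncated likelihood ratio of the whole model is far from one. Second, we must locate the maximizer, which an integrality gap alone does not do. Third, in the range of \cite{DWXY} the whole statistical advantage is a factor $k=o(\log n)$ in $\mu_n^2$, so a bound that lost a factor $\log n$ would say nothing.

\section{Lower bound for semidefinite programs}

Throughout this section $\delta=10^{-4}$, the hidden graph $x^*$ is uniform on $\calX$, and $n$ exceeds a sufficiently large absolute constant.

\begin{theorem}[Small programs miss the hidden graph]\label{thm:lower}
Consider the Gaussian model. Let $k,r\le n^\delta$ be positive integers with $4r\mu_n^2\le\delta\log n$. If $K$ is admissible and has SDP size at most $n^r$, then for any choice of maximizer,
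\[
\E\ip{\hx_K(w)}{x^*}\le n^{-\delta}\,nk .
\]
\end{theorem}

Every $x\in\calF$ has total mass $nk$, so $\|x-x^*\|_1=2(nk-\ip x{x^*})$. The error in Theorem~\ref{thm:lower} is therefore asymptotically the largest possible. Thresholding the entries of $\hx_K$ at a level $n^{-\delta/2}$ or higher does not help, since it keeps only $o(nk)$ hidden edges on average. Note that $K$ need not be a relaxation, nor symmetric under relabeling of the vertices.

We deduce the theorem from a statement about general weight distributions on $\mathbb{R}$. Let $X_e\sim P_n$ and $Z_e\sim Q_n$, $e\in E$, be independent, and put
\[
\kappa=\log\int\Big(\frac{dP_n}{dQ_n}\Big)^2dQ_n,\qquad
\Gamma=\max_{e\in E}\max\{|X_e|,|Z_e|\},\qquad \beta=(\E\Gamma^2)^{1/2}.
\]
Here $\kappa$ is the R\'enyi divergence of order two, with $\kappa=\infty$ unless $P_n\ll Q_n$.

\begin{theorem}[Comparison of optimal values]\label{thm:compare}
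Let $k,r\le n^\delta$ be positive integers, and suppose $r\kappa\le\delta\log n$ and $\beta<\infty$. If $K$ is admissible and has SDP size at most $n^r$, then
\[
\E h_K(w)\le\E h_K(Z)+14\,n^{-2\delta}\beta\,nk .
\]
\end{theorem}

Applying a function to each weight does not increase $\kappa$. Hence Theorem~\ref{thm:compare} also covers objectives formed from entrywise scores, such as log likelihood ratios, with $\beta$ computed from the scores.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $w=Z+\mu_nx^*$ and let $\lambda=\sqrt{\delta\log n/r}\ge2\mu_n$. Since $K\subseteq[0,1]^E$, the function $h_K$ is nondecreasing in each weight. Thus
\[
h_K(Z+\lambda x^*)\ge h_K(w)+(\lambda-\mu_n)\ip{\hx_K(w)}{x^*}
\ge h_K(Z)+\frac\lambda2\ip{\hx_K(w)}{x^*}.
\]
For the pair $\calN(\lambda,1)$, $\calN(0,1)$ we have $\kappa=\lambda^2$ and $\beta=O(\sqrt{\log n})$. Theorem~\ref{thm:compare} gives $\E\ip{\hx_K}{x^*}=O(\sqrt r\,n^{-2\delta})\,nk\le n^{-\delta}nk$.
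\end{proof}

\begin{example}[Unweighted graphs]
Take $P_n=\mathrm{Bern}(1)$ and $Q_n=\mathrm{Bern}(q)$, so that $Z$ is the random graph $G(n,q)$, $\kappa=\log(1/q)$ and $\beta=1$. Suppose $k\le n^\delta$, $q\to0$ and $k\log(1/q)/\log n\to\infty$. For fixed $\theta>0$, the probability that some $2k$-NN graph has at least $\theta nk$ edges in $G(n,q)$ is at most $n!\,2^{nk}q^{\theta nk}\to0$. On the other hand, $h_K(w)=nk$ for every relaxation $K$. So if $K$ has SDP size at most $n^r$ for an integer $1\le r\le\delta\log n/\log(1/q)$, its expected value on $G(n,q)$ is $(1-o(1))nk$.
\end{example}

\subsection{Planting one block at a time}\label{sec:hybrid}

We begin the proof of Theorem~\ref{thm:compare} by making the weights discrete. Write $h=h_K$. The case $\beta=0$ is trivial, so rescale to $\beta=1$. Clip each weight to $[-n,n]$ and round it toward zero to a multiple of $1/n$. A weight $y$ moves by at most $(1+y^2)/n$, and $|h(w)-h(w')|\le nk\|w-w'\|_\infty$. Hence each of $\E h(w)$ and $\E h(Z)$ changes by at most $2k$. Neither $\kappa$ nor $\Gamma$ increases. It therefore suffices to prove
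\begin{equation}\label{eq:goal}
\E h(w)\le\E h(Z)+13\,n^{-2\delta}nk
\end{equation}
when $Q_n$ has finite support $\Omega\subset[-n,n]$, $P_n\ll Q_n$ and $\E\Gamma^2\le1$. Let $\bar q\in[-1,1]$ be the mean of $Q_n$, and fix a maximizer $\hx(w)$ for each $w\in\Omega^E$. Set
\begin{equation}\label{eq:param}
N=n^r,\qquad d=200r,\qquad \ell=k\lceil n^{2\delta}\rceil,\qquad m=\lfloor n^{2/5}\rfloor,\qquad \tau=n^{-2\delta}.
\end{equation}
Then $3\ell\le n^{4\delta}$ and $e^{\kappa d}\le n^{1/50}$. Let $H$ be the graph on $[\ell]$ in which $i$ and $j$ are adjacent when $1\le|i-j|\le k$. A copy of $H$ is called a \emph{block}.

The main step concerns a single block hidden among a small set of candidate vertices. Fix disjoint sets $U_1,\dots,U_\ell\subset[n]$ of size $m$, and let $E_U$ be the set of pairs inside their union. Fix also the weights $y^0\in\Omega^{E\setminus E_U}$ of all other pairs. For $y\in\Omega^{E_U}$ we abbreviate $g(y)=h(y,y^0)$ and $\hx(y)=\hx(y,y^0)$, and in this context we restrict $X$ and $Z$ to $E_U$. Let $\xi$ be uniform on $U_1\times\dots\times U_\ell$, independent of $X$ and $Z$. For $W\subseteq[\ell]$ define $Y^W\in\Omega^{E_U}$ by
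\[
Y^W_e=\begin{cases}X_e&\text{if }e=\{\xi_i,\xi_j\}\text{ for an edge }ij\text{ of }H\text{ with }i,j\in W,\\ Z_e&\text{otherwise,}\end{cases}
\]
and put $Y=Y^{[\ell]}$.

\begin{lemma}[One block]\label{lem:block}
For every choice of $U_1,\dots,U_\ell$ and $y^0$,
\[
\E g(Y)\le\E g(Z)+\tau\,\E\sum_{e\in E_U}|Y_e-\bar q|\,\hx_e(Y)+n^{-1/10}.
\]
\end{lemma}

The lemma is proved in Section~\ref{sec:block}. It can be iterated because $y^0$ is arbitrary: earlier blocks may be as easy to detect as one likes. The term with $\tau$ is the price of adding a little noise to the weights in $E_U$. We will pay it about $n/\ell$ times, which is why the noise is confined to a small random set.

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Generate $x^*$ from a uniform $\sigma$, and let $w$ equal $X$ on $x^*$ and $Z$ elsewhere. Put $b=\lfloor(n-n^{1-2\delta})/\ell\rfloor$. For $1\le j\le b$, the $j$th block is the copy of $H$ on
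\[
\xi^{(j)}=\big(\sigma((j-1)\ell+1),\dots,\sigma(j\ell)\big).
\]
Let $w^{(j)}$ equal $X$ on the edges of the first $j$ blocks and $Z$ elsewhere, so that $w^{(0)}=Z$. An edge $\{\sigma(i),\sigma(i+s)\}$ of $x^*$, with $1\le i\le n$, lies in a block unless $i>b\ell$ or $i$ is one of the last $k$ positions of a block. The number of edges left over is at most $k(n^{1-2\delta}+\ell+bk)\le3n^{-2\delta}nk$. Changing one weight from $Z_e$ to $X_e$ changes $h$ by at most $2\Gamma$, so
\begin{equation}\label{eq:leftover}
\E h(w)-\E h(w^{(b)})\le6n^{-2\delta}nk .
\end{equation}

Fix $j$. At least $n^{1-2\delta}$ vertices lie outside the first $j$ blocks. From these choose disjoint sets $U'_1,\dots,U'_\ell$ of size $m-1$, uniformly and independently of $X$ and $Z$, and put $U_i=U'_i\cup\{\xi^{(j)}_i\}$. Given the first $j-1$ blocks and the sets $U_i$, the vector $\xi^{(j)}$ is uniform on $\prod_iU_i$ by symmetry. Outside $E_U$ the vectors $w^{(j-1)}$ and $w^{(j)}$ agree, and their common value is conditionally independent of $\xi^{(j)}$ and of $(X_e,Z_e)_{e\in E_U}$. Inside $E_U$ they are the vectors $Z$ and $Y$ of Lemma~\ref{lem:block}. Applying the lemma conditionally and averaging gives
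\[
\E h(w^{(j)})-\E h(w^{(j-1)})\le\tau\,\E\Big[(\Gamma+1)\sum_{e\in E_U}\hx_e(w^{(j)})\Big]+n^{-1/10}.
\]

To bound the right side, condition instead on $X$, $Z$ and the first $j$ blocks. This fixes $\Gamma$ and $\hx(w^{(j)})\in\calF$. The pairs that meet $\xi^{(j)}$ carry mass at most $2k\ell$. Every other pair belongs to $E_U$ with probability at most $(\ell m/n^{1-2\delta})^2\le1/n$. The expected mass in $E_U$ is thus at most $2k\ell+k\le3k\ell$, and
\[
\E h(w^{(j)})-\E h(w^{(j-1)})\le6\tau k\ell+n^{-1/10}.
\]
Summing over the $b\le n/\ell$ blocks and adding \eqref{eq:leftover} proves \eqref{eq:goal}.
\end{proof}

\subsection{The effect of a single block}\label{sec:block}

To bound $g(Y)$ we construct an approximate dual solution for $Y$. It is obtained by extrapolation from dual solutions for the vectors $Y^W$ with $|W|\le2d$, in which only a small part of the block is planted. The difficulty is to show that the extrapolated matrix is nearly PSD.

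We first record the factorization theorem of \cite{GPT,FMPTW}, with a normalization in the spirit of \cite{BDP}.

\begin{lemma}\label{lem:factor}
There are $N\times N$ PSD matrices $A(w)$ and $B(w)$, $w\in\Omega^E$, such that for all $w,w'\in\Omega^E$,
\[
h(w)-\ip w{\hx(w')}=\tr\big(A(w)B(w')\big),\qquad \tr A(w)\le n^3,\qquad \tr B(w')\le N.
\]
\end{lemma}

\begin{proof}
Write $K=\pi(\mathcal S)$, where $\pi$ is linear and $\mathcal S$ is an affine section of a PSD cone. After restricting to the range of an element of $\mathcal S$ of maximal rank, we may assume that $\mathcal S$ contains a positive definite matrix. By SDP duality under Slater's condition, there is $A(w)\succeq0$ with $h(w)-\ip w{\pi(S)}=\tr(A(w)S)$ for all $S\in\mathcal S$. Choose $B(w')\in\mathcal S$ with $\pi(B(w'))=\hx(w')$.

Let $S_0$ maximize $\log\det$ over the convex hull of the finitely many matrices $B(w')$ and one positive definite element of $\mathcal S$. First-order optimality gives $\tr(S_0^{-1}B(w'))\le N$. Also $\tr(A(w)S_0)=h(w)-\ip w{\pi(S_0)}\le2n^2k\le n^3$. Replace $A$ by $S_0^{1/2}AS_0^{1/2}$ and $B$ by $S_0^{-1/2}BS_0^{-1/2}$, and pad with zeros to order $N$.
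\end{proof}

Next we need some notation on a product space $(\Omega^p,Q_n^{\otimes p})$. Every function $G$ on it has an orthogonal Efron--Stein decomposition $G=\sum_{S\subseteq[p]}G_S$, where $G_S$ depends only on the coordinates in $S$ \cite{ES}. We say that $G$ has degree at most $t$ if $G_S=0$ whenever $|S|>t$. The noise semigroup is
\[
T_sG(y)=\E G(y')=\sum_Se^{-s|S|}G_S(y),
\]
where each coordinate of $y'$ independently equals that of $y$ with probability $e^{-s}$ and is otherwise redrawn from $Q_n$. For matrices, $\|\cdot\|_*$ is the trace norm and $\|\cdot\|_F$ the Frobenius norm. For matrix functions let $\|G\|_2^2=\E\|G\|_F^2$. The identity $G^2-\widetilde G^2=G(G-\widetilde G)+(G-\widetilde G)\widetilde G$ gives
\begin{equation}\label{eq:squares}
\E\|G^2-\widetilde G^2\|_*\le\big(\|G\|_2+\|\widetilde G\|_2\big)\|G-\widetilde G\|_2 .
\end{equation}
A \emph{$t$-sum of squares} is a finite sum $\sum_\alpha G_\alpha^2$, where each $G_\alpha$ takes symmetric matrix values and has degree at most $t$. The following lemma is proved in Section~\ref{sec:smooth}.

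\begin{lemma}[Smoothing]\label{lem:smooth}
Let $N\ge2$, $\tau>0$ and $0<\varepsilon<1$, and put $M=\lceil2\log(2N/\varepsilon)\rceil$ and $t=M^3/\tau$. If $A$ maps $\Omega^p$ to $N\times N$ PSD matrices of trace at most one, then there is a $t$-sum of squares $\Sigma$ with $\E\|T_\tau A-\Sigma\|_*\le\varepsilon$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
For a scalar or matrix function $f$ of a set $W\subseteq[\ell]$, define
\[
\Phi[f]=\sum_{V\subseteq[\ell],\,|V|\le2d}\ \sum_{W\subseteq V}(-1)^{|V\setminus W|}f(W).
\]
This signed sum has at most $L=(3\ell)^{2d}$ terms. If $f$ depends only on $W\cap I$ for a set $I$ with $|I|\le2d$, the inner sum vanishes unless $V\subseteq I$, and M\"obius inversion gives
\begin{equation}\label{eq:reproduce}
\Phi[f]=f([\ell]).
\end{equation}
By linearity, \eqref{eq:reproduce} also holds for sums of such functions.

\medskip\noindent\textbf{Step 1: Extrapolating the dual solution.}
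With $y^0$ fixed, regard $A$ and $B$ from Lemma~\ref{lem:factor} as functions on $\Omega^{E_U}$. Applying $T_\tau$ in the first argument of the factorization gives, for all $y,y'\in\Omega^{E_U}$,
\[
T_\tau g(y)-\ip{(y,y^0)}{\hx(y')}+(1-e^{-\tau})\sum_{e\in E_U}(y_e-\bar q)\hx_e(y')=\tr\big(T_\tau A(y)\,B(y')\big).
\]
Put $y=Y^W$ and $y'=Y$, and apply $\Phi$ in the variable $W$. Each coordinate $Y^W_e$ depends on the membership in $W$ of at most two indices, so \eqref{eq:reproduce} applies to the terms that are affine in $y$. Let $\Psi=\Phi[T_\tau A(Y^W)]$, and let $\lambda_-(\Psi)=\max\{0,-\lambda_{\min}(\Psi)\}$. Since $\tr(\Psi B(Y))\ge-N\lambda_-(\Psi)$, we obtain
\begin{equation}\label{eq:dual}
g(Y)\le\Phi[T_\tau g(Y^W)]+\tau\sum_{e\in E_U}|Y_e-\bar q|\,\hx_e(Y)+N\lambda_-(\Psi).
\end{equation}

\medskip\noindent\textbf{Step 2: The extrapolated matrix is nearly PSD.}
Apply Lemma~\ref{lem:smooth} to $n^{-3}A$ with $\varepsilon=n^{-d}$, and write $\Sigma=\sum_\alpha G_\alpha^2$. By \eqref{eq:param}, $t=O(d^3\log^3n/\tau)\le n^{6\delta}$, so $2t/m\le n^{-1/3}$. Also $\sum_\alpha\|G_\alpha\|_2^2=\E\tr\Sigma\le2$.

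For an edge set $S$, let $V(S)$ be the set of its endpoints. For $S\subseteq E_U$ put $I_\xi(S)=\{i:\xi_i\in V(S)\}$, and define
\[
G_{\alpha,\xi}=\sum_{S:\,|I_\xi(S)|\le d}(G_\alpha)_S,\qquad
\Sigma_\xi=\sum_\alpha G_{\alpha,\xi}^2,\qquad
\mathcal E_\xi=n^{-3}T_\tau A-\Sigma_\xi .
\]
The coordinates of $\xi$ are independent. Hence for $|S|\le t$, a union bound over $d$-subsets of $[\ell]$ gives
\[
\PP\{|I_\xi(S)|\ge d\}\le\Big(\sum_{i=1}^\ell\frac{|V(S)\cap U_i|}m\Big)^d\le\Big(\frac{2t}m\Big)^d\le n^{-d/3}.
\]
By orthogonality, $\|G_{\alpha,\xi}\|_2\le\|G_\alpha\|_2$ and $\E_\xi\sum_\alpha\|G_\alpha-G_{\alpha,\xi}\|_2^2\le2n^{-d/3}$. Now \eqref{eq:squares} and the Cauchy--Schwarz inequality yield
\[
\E\|\mathcal E_\xi(Z)\|_*\le n^{-d}+4n^{-d/6}\le5n^{-d/6}.
\]
If $|W|\le2d$, at most $2d^2$ edges are planted in $Y^W$. Given $\xi$, the density of $Y^W$ with respect to the law of $Z$ therefore has second moment at most $e^{2\kappa d^2}$. By Cauchy--Schwarz again,
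\begin{equation}\label{eq:change}
\E\|\mathcal E_\xi(Y^W)\|_*^{1/2}\le3e^{\kappa d^2}n^{-d/12}.
\end{equation}

The matrix $(G_\alpha)_S(Y^W)$ depends on $W$ only through $W\cap I_\xi(S)$. Expanding the squares in $\Sigma_\xi$ and using \eqref{eq:reproduce}, we find
\[
\Phi[\Sigma_\xi(Y^W)]=\Sigma_\xi(Y)\succeq0 .
\]
It follows that $n^{-3}\lambda_-(\Psi)\le L\max_{|W|\le2d}\|\mathcal E_\xi(Y^W)\|_*$. We also have $n^{-3}\lambda_-(\Psi)\le L$, since $\tr A\le n^3$. As $\min\{1,a\}\le\sqrt a$ for $a\ge0$, and there are at most $L$ sets $W$ of size at most $2d$, \eqref{eq:change} gives
\[
n^{-3}\E\lambda_-(\Psi)\le3L^2e^{\kappa d^2}n^{-d/12}\le3n^{(16\delta+1/50-1/12)d}\le n^{-d/20}=n^{-10r}.
\]
Consequently
\begin{equation}\label{eq:neg}
N\,\E\lambda_-(\Psi)\le n^{3-9r}\le n^{-6}.
\end{equation}

\medskip\noindent\textbf{Step 3: The extrapolated value is nearly the unplanted value.}
Let $\psi=dP_n/dQ_n-1$, which under $Q_n$ has mean zero and second moment $e^\kappa-1$. Given $\xi$, the density of $Y^W$ at $y$ is the product of $1+\psi(y_{\xi_i\xi_j})$ over the edges $ij$ of $H$ inside $W$. Expand this product. The term indexed by $S\subseteq E(H)$ appears exactly when $V(S)\subseteq W$, so it survives the inner sum in $\Phi$ only for $V=V(S)$. Hence
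\[
\E\,\Phi[T_\tau g(Y^W)]=\E\big[D(Z)\,T_\tau g(Z)\big],\qquad
D(y)=\sum_{\substack{S\subseteq E(H)\\|V(S)|\le2d}}\E_\xi\prod_{ij\in S}\psi(y_{\xi_i\xi_j}).
\]
The sets $U_i$ are disjoint, so distinct pairs $(S,\xi|_{V(S)})$ give distinct subsets of $E_U$, and thus orthogonal products. Therefore $\E D=1$ and
\[
\Var D=\sum_{\substack{\emptyset\ne S\subseteq E(H)\\|V(S)|\le2d}}\frac{(e^\kappa-1)^{|S|}}{m^{|V(S)|}}
\le\sum_{j=2}^{2d}\Big(\frac\ell m\Big)^je^{\kappa\binom j2}
\le2\Big(\frac{\ell e^{\kappa d}}m\Big)^2 .
\]
If $Z_e$ is replaced by an independent copy $Z'_e$, then $g$ decreases by at most $|Z_e-Z'_e|\,\hx_e(Z)$. The degree constraints give $\sum_{e\in E_U}\hx_e(Z)^2\le k\ell m$. By the Efron--Stein inequality and $\E\Gamma^2\le1$,
\[
\Var T_\tau g\le\Var g\le\sum_{e\in E_U}\E\big[(Z_e-Z'_e)^2\,\hx_e(Z)^2\big]\le4k\ell m .
\]
Since $\E T_\tau g(Z)=\E g(Z)$, the Cauchy--Schwarz inequality gives
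\begin{equation}\label{eq:value}
\E\,\Phi[T_\tau g(Y^W)]-\E g(Z)\le\sqrt{8k\ell^3/m}\;e^{\kappa d}\le n^{-1/6}.
\end{equation}
Take expectations in \eqref{eq:dual} and insert \eqref{eq:neg} and \eqref{eq:value} to finish the proof.
\end{proof}

\subsection{Smoothing positive semidefinite functions}\label{sec:smooth}

In Step 2 we needed error $n^{-d}$ at a degree much smaller than $n$, so the logarithmic dependence on $\varepsilon$ in Lemma~\ref{lem:smooth} is essential. We obtain it by removing half of the remaining trace at a time.

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $T=T_{\tau/M^2}$. For a matrix function $R$ with $0\preceq R\preceq I$, define
\[
\omega(R)=\E\tr R,\qquad \Ent(R)=\E\tr(R\log R).
\]
The operator $T$ preserves $\omega$, and Jensen's inequality applied to the eigenvalues gives
\begin{equation}\label{eq:range}
-\omega(R)\log\frac N{\omega(R)}\le\Ent(R)\le0 .
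\end{equation}
We claim that, with $G=R^{1/2}$,
\begin{equation}\label{eq:drop}
\Ent(R)-\Ent(TR)\ge\omega(R)-\|TG\|_2^2 .
\end{equation}
For scalars, $\log u\ge1-1/u$ with $u=\sqrt{a/b}$ gives $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. Let $R_1,R_2$ be PSD matrices with the range of $R_1$ inside that of $R_2$. Sum the scalar inequality over pairs of eigenvalues, weighting each pair by the squared inner product of the corresponding eigenvectors. This gives
\[
\tr(R_1\log R_1-R_1\log R_2-R_1+R_2)\ge\|R_1^{1/2}-R_2^{1/2}\|_F^2 .
\]
Now let $y\sim Q_n^{\otimes p}$, let $y'$ be its noisy copy under $T$, and take $R_1=R(y')$ and $R_2=TR(y)=\E[R(y')\mid y]$. The range condition holds because every transition has positive probability. The left side has expectation $\Ent(R)-\Ent(TR)$. The conditional mean $TG(y)$ is the best predictor of $G(y')$ from $y$, so the right side has expectation at least $\E\|G(y')-TG(y)\|_F^2=\omega(R)-\|TG\|_2^2$. This proves \eqref{eq:drop}.

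We define remainders recursively, starting from $A_0=A$. Suppose $0\preceq A_j\preceq I$ and $\omega(A_j)>\varepsilon/2$. By \eqref{eq:range}, the total decrease of $\Ent$ along $A_j,TA_j,\dots,T^MA_j$ is at most $\omega(A_j)\log(2N/\varepsilon)\le M\omega(A_j)/2$. So for some $0\le i<M$, the step from $T^iA_j$ to $T^{i+1}A_j$ decreases $\Ent$ by at most $\omega(A_j)/2$. Put $G_j=(T^iA_j)^{1/2}$ and define $A_{j+1}$ by
\[
T^{i+1}A_j=(TG_j)^2+A_{j+1}.
\]
Then $A_{j+1}=T(G_j^2)-(TG_j)^2$ is a conditional variance, so $0\preceq A_{j+1}\preceq I$. By \eqref{eq:drop}, $\omega(A_{j+1})\le\omega(A_j)/2$.

After $J\le\lceil\log_2(2/\varepsilon)\rceil\le M$ rounds we have $\omega(A_J)\le\varepsilon/2$. These rounds use at most $M^2$ applications of $T$, and $T^{M^2}=T_\tau$. Hence there are integers $a_j\ge0$ with
\[
T_\tau A=\sum_{j<J}T^{a_j}\big[(TG_j)^2\big]+T^{a_J}A_J .
\]
Let $\widetilde G_j$ be the part of $TG_j$ of degree at most $t$, and let $\Sigma=\sum_{j<J}T^{a_j}[\widetilde G_j^2]$. Each $T^{a_j}[\widetilde G_j^2]$ is a finite average of squares of functions obtained from $\widetilde G_j$ by fixing some coordinates. Fixing coordinates does not raise the degree, so $\Sigma$ is a $t$-sum of squares.

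Finally, $\|TG_j-\widetilde G_j\|_2\le e^{-t\tau/M^2}\|G_j\|_2=e^{-M}\|G_j\|_2$, and $\sum_j\|G_j\|_2^2=\sum_j\omega(A_j)\le2$. The operator $T$ does not increase $\E\|\cdot\|_*$, so \eqref{eq:squares} gives $\E\|T_\tau A-\Sigma\|_*\le4e^{-M}+\varepsilon/2\le\varepsilon$.
\end{proof}

\section{A linear program of matching size}

We use a relaxation of Sherali--Adams type \cite{SA} for the ordering $\sigma$. Fix an integer $R\ge2$. The variables are probability distributions $\nu_I$ on injections $u:I\to[n]$, one for each set of positions $I\subseteq\mathbb{Z}_n$ with $1\le|I|\le R$. The constraints are:
\begin{enumerate}
\item[(a)] $\nu_{I'}$ is the marginal of $\nu_I$ whenever $I'\subset I$;
\item[(b)] $\sum_{i\in\mathbb{Z}_n}\nu_{\{i\}}\{u(i)=a\}=1$ for every $a\in[n]$;
\item[(c)] $x_e\le1$ for every $e\in E$, where
$x_e=\sum_{i\in\mathbb{Z}_n}\sum_{s=1}^k\nu_{\{i,i+s\}}\big\{\{u(i),u(i+s)\}=e\big\}$.
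\end{enumerate}
Let $K_R$ be the set of the resulting vectors $x$. By (a) and (b) all degrees equal $2k$, so $K_R$ is admissible. Point masses show that $K_R\supseteq\calX$. Counting the variables and the slacks in (c), its LP size is at most $n^{2R+1}$.

\begin{theorem}[Almost exact recovery by linear programming]\label{thm:upper}
Consider the Gaussian model and fix $\eta\in(0,1]$. Suppose $k=n^{o(1)}$ and $k\mu_n^2\ge2(1+\eta)\log n$. For all large $n$ there is $R\le C\eta^{-1}(1+\log n/\mu_n^2)$ such that, for any choice of maximizer,
\[
\sup_{x^*\in\calX}\E\|\hx_{K_R}(w)-x^*\|_1\le\frac C\eta\sqrt{\frac{\log(2k/\eta)}{\log n}}\;nk=o(nk).
\]
Here $C$ is an absolute constant.
\end{theorem}

\begin{corollary}[Optimal size]\label{cor:main}
In the Gaussian model, let $k=n^{o(1)}$, assume \eqref{eq:IT}, and put $s_n=1+\log n/\mu_n^2$. Some sequence of relaxations of LP size $n^{O(s_n)}$ achieves almost exact recovery. Every sequence of admissible sets whose maximizers achieve almost exact recovery has SDP size $n^{\Omega(s_n)}$.
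\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:upper}. For the second, let $N$ be the SDP size of $K$, and let $r=\lfloor\delta\log n/(4\mu_n^2)\rfloor$. For large $n$ we have $r\le k\le n^\delta$. If $r\ge1$, Theorem~\ref{thm:lower} gives $N>n^r$. Since $\max\{r,1/3\}=\Omega(s_n)$, it remains to show that $N\ge n^{1/3}$.

Let $\Pi$ be the orthogonal projection onto the span of $K$, which has dimension at most $N^2$. Since $\|x^*-\Pi x^*\|_2^2\le\|x^*-\hx_K\|_1$, we have $\E\|\Pi x^*\|_2^2=(1-o(1))nk$ for uniform $x^*$. The nonnegative matrix $\E[x^*x^{*\top}]$ has all row sums equal to $2nk^2/(n-1)$, so this is its largest eigenvalue. Hence $N^2\ge(1-o(1))n/(2k)$.
\end{proof}

As in \cite{DWXY}, the proof of Theorem~\ref{thm:upper} treats the noise on hidden edges separately from the noise on the other edges. Here the counting must be done on at most $R$ positions at a time. We first choose small subgraphs of the ring in which, on average, each free choice of a vertex is paid for by many false edges.

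\subsection{Covering the ring by small patterns}

Write $\mu=\mu_n$ and $\rho=\lceil2+16\log n/\mu^2\rceil\ge3$. We choose a partition $\mathcal J$ of $\{1,\dots,k\}$ into intervals, an integer $v$ and a number $\gamma$ as follows.
\begin{enumerate}
\item If $k\le2\rho$, use a single interval, $v=\lceil4k/\eta\rceil$ and $\gamma=(1+\eta/2)/k$.
\item If $k>2\rho$, use intervals with between $\rho$ and $2\rho$ elements, $v=2\rho$ and $\gamma=4/\rho$.
\end{enumerate}
Set $R=3v$. In both cases $R\le\min\{15k,30\rho\}/\eta$, and every $J\in\mathcal J$ satisfies
\begin{equation}\label{eq:choices}
|J|\le v,\qquad |J|\mu^2\ge2\log n,\qquad \gamma\log n\le\Big(1-\frac\eta4\Big)\frac{\mu^2}2 .
\end{equation}
The \emph{pattern} $H_J$ is the graph formed by the edges $\{i,i+s\}$ with $0\le i<v$ and $s\in J$. We call $i$ the \emph{start} of this edge and $s$ its \emph{length}. The pattern has at most $2v+|J|\le R$ vertices. The translates $H_J+j$, for $J\in\mathcal J$ and $j\in\mathbb{Z}_n$, cover each edge of the ring exactly $v$ times.

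Fix $x^*$. For an injection $u:V(H_J)\to[n]$, call an edge of $H_J$ \emph{true} if its image is an edge of $x^*$, and \emph{false} otherwise. Let $F(u)\subseteq E$ be the image of the false edges. The connected components of the true edges on the vertex set $V(H_J)$ are called \emph{clusters}, and $c(u)$ is their number.

Given a feasible $\nu$ with vector $x$, identify each translate of $H_J$ with $H_J$ and write
\[
\mathbf S[f]=\frac1v\sum_{J\in\mathcal J}\sum_{j\in\mathbb{Z}_n}\E_{u\sim\nu_{V(H_J)+j}}f(J,u).
\]
Let $\Delta(x)=\sum_{e:\,x^*_e=0}x_e=\frac12\|x-x^*\|_1$. By (a) and the covering property,
\begin{equation}\label{eq:cover}
\mathbf S\big[\mathbf 1\{e\in u(H_J)\}\big]=x_e\quad\text{for }e\in E,\qquad \mathbf S\big[|F(u)|\big]=\Delta(x).
\end{equation}

\begin{lemma}\label{lem:clusters}
For every feasible $\nu$, we have $\mathbf S[c(u)-1]\le\gamma\Delta(x)$.
\end{lemma}

\begin{proof}
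Any connected spanning subgraph of $H_J$ contains at least $c(u)-1$ false edges. We construct a random such subgraph $T$, independent of $u$, that has on average at most $\gamma v$ edges of each length. In both cases $T$ contains all edges with start $0$ or $v-1$, which accounts for two edges of each length.

In case 1, add all edges of length $s$, where $s$ is uniform on $\{1,\dots,k\}$. The vertices $1,\dots,k$ are joined to $0$. Each $i$ with $k<i\le v-1+s$ is joined to $i-s$, and the remaining vertices are joined to $v-1$. So $T$ is connected and spanning. Each length occurs at most $v/k+2\le\gamma v$ times on average.

In case 2, add all edges of lengths $s$ and $s+1$, where $s$ is uniform on $J\setminus\{\max J\}$. The paths $i,\ i+s+1,\ i+1$ connect $0,\dots,v-1$, and the vertices $s,\dots,v+s$ are attached to these. Every other vertex is joined to $0$ or to $v-1$. Each length occurs at most $2v/(\rho-1)+2\le\gamma v$ times on average.

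Let $\Delta_s$ be the sum over $i\in\mathbb{Z}_n$ of the $\nu_{\{i,i+s\}}$-probability that $\{i,i+s\}$ is false, so that $\sum_s\Delta_s=\Delta(x)$. By (a), the translates of an edge of $T$ of length $s$ contribute exactly $\Delta_s$ to the expected number of false edges. Therefore $\mathbf S[c(u)-1]\le v^{-1}\sum_s\gamma v\Delta_s=\gamma\Delta(x)$.
\end{proof}

\subsection{Proof of correctness of the linear program}

Write $w=\mu x^*+Z$, and $Z(S)=\sum_{e\in S}Z_e$ for $S\subseteq E$. Put $\Lambda=\log(4kR^2)$. For $J\in\mathcal J$ and $a\in[n]$ we define two maxima that depend on $Z$ but not on $\nu$.

Let $M_{J,a}$ be the maximum of $0$ and all ratios $Z(S)/b$, where $S$ is the image of the true edges of a cluster with $b$ vertices, one of which is mapped to $a$, under some injection $u:V(H_J)\to[n]$. Let
\[
M'_{J,a}=\max_{u:\,u(0)=a}\Big\{Z(F(u))-\frac\mu2|F(u)|-\frac{\log n}\mu\big(c(u)-1\big)\Big\}.
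\]

\begin{lemma}\label{lem:max}
We have $\E M_{J,a}\le2\sqrt{|J|\Lambda}$ and $\E M'_{J,a}\le R\Lambda/\mu$.
\end{lemma}

\begin{proof}
The set $S$ is determined by the restriction of $u$ to the cluster. List the positions of the cluster in breadth-first order from the preimage of $a$. Each position has at most $R$ choices. Each image after the first is an $x^*$-neighbor of an earlier image, and so has at most $2kR$ choices. Thus there are at most $(2kR^2)^b$ sets $S$ for clusters with $b$ vertices. Each has at most $|J|b$ edges, because a position is the start of at most $|J|$ edges. For $y\ge0$, the Gaussian tail bound gives
\[
\PP\big\{M_{J,a}^2>2|J|(\Lambda+y)\big\}\le\sum_{b\ge1}(2kR^2)^be^{-b(\Lambda+y)}\le e^{-y}.
\]
Hence $\E M_{J,a}^2\le2|J|(\Lambda+1)\le4|J|\Lambda$.

For the second bound, $\E\exp(\mu Z(F)-\mu^2|F|/2)=1$ for every fixed $F\subseteq E$. Therefore
\[
\E e^{\mu M'_{J,a}}\le\sum_{u:\,u(0)=a}n^{-(c(u)-1)} .
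\]
To encode $u$, choose a rooted spanning tree of true edges in each cluster, with $0$ as one of the roots. For each position, record either that it is a root, or its parent together with which of the $2k$ neighbors of the parent's image is its own image. There are at most $(1+2kR)^R$ records. A record with $c$ roots comes from at most $n^{c-1}$ injections with $u(0)=a$. The sum above is thus at most $(1+2kR)^R\le e^{R\Lambda}$, and Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Share the noise on the true edges of each cluster equally among its vertices. This shows that, for every $J$ and $u$,
\[
Z(u(H_J))\le\sum_{i\in V(H_J)}M_{J,u(i)}+M'_{J,u(0)}+\frac\mu2|F(u)|+\frac{\log n}\mu\big(c(u)-1\big).
\]
Apply $\mathbf S$ to both sides. By (a) and (b), for each position $i$ of the pattern and each $a\in[n]$, the probabilities of $u(i)=a$ sum to one over the $n$ translates. Using \eqref{eq:cover}, Lemma~\ref{lem:clusters} and \eqref{eq:choices}, we obtain, simultaneously for all $x\in K_R$,
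\begin{equation}\label{eq:uniform}
\ip Zx\le\Big(1-\frac\eta8\Big)\mu\Delta(x)+\Xi,\qquad
\Xi=\frac1v\sum_{J\in\mathcal J}\sum_{a\in[n]}\big(RM_{J,a}+M'_{J,a}\big).
\end{equation}
Let $\zeta=\Lambda/(2\log n)$. Since $R\le15k/\eta$, we have $\zeta=O(\log(2k/\eta)/\log n)=o(1)$. By Lemma~\ref{lem:max} and $|J|\mu^2\ge2\log n$,
\[
\E\Xi\le3n\sum_{J\in\mathcal J}\Big(2\sqrt{|J|\Lambda}+\frac\Lambda\mu\Big)\le3\mu nk\big(2\sqrt\zeta+\zeta\big).
\]
Because $x^*\in K_R$, any maximizer $\hx$ satisfies
\[
0\le\ip w{\hx-x^*}=-\mu\Delta(\hx)+\ip Z{\hx}-\ip Z{x^*}\le-\frac{\eta\mu}8\Delta(\hx)+\Xi-\ip Z{x^*},
\]
where the last step is \eqref{eq:uniform}. Taking expectations gives $\E\|\hx-x^*\|_1\le48\eta^{-1}(2\sqrt\zeta+\zeta)\,nk$.
\end{proof}

\section{Discussion on the scope of the lower bound}

\paragraph*{Other algorithms.}
Theorem~\ref{thm:lower} concerns the size of a formulation, and is not a lower bound on running time. It does not cover constraints that depend on the data, or arbitrary processing of the maximizer. Nor does it cover feasible sets that can be optimized over efficiently without having a small formulation. In particular, it makes no claim about the integer $2k$-factor program of \cite{DWXY}.

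\paragraph*{Exact recovery.}
For $2\le k\le n^{o(1)}$, the exact recovery threshold of \cite{DWXY} lies at $\mu_n^2=2\log n$, where Theorem~\ref{thm:lower} gives no obstruction. The obstruction found here concerns the factor $k$ that is gained by tolerating a vanishing fraction of errors.

\paragraph*{Constants and larger $k$.}
We have not optimized $\delta$, and the constant in the exponent of Corollary~\ref{cor:main} is undetermined. The exponent in Theorem~\ref{thm:upper} grows like $1/\eta$ as the signal approaches the threshold \eqref{eq:IT}, and we do not know whether this is necessary. It would also be interesting to find the largest power of $n$ up to which Theorem~\ref{thm:lower} holds in $k$. Our proof loses powers of $k$ through the extrapolation $\Phi$ and through the small sets in which the blocks are hidden.

\end{document}
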